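\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\len}{\mathrm{len}}
\newcommand{\Nl}{N_{\mathrm{lt}}}
\newcommand{\est}[1]{\widehat{f_{#1}}}

\title{DRAIN: Instance-Optimal Space for Sketches That Never Underestimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Count-Min and its self-adjusting variant SALSA never underestimate a frequency. The best width for their counters depends on the workload, but the number of bits that a given workload requires has not been known.

We determine this number up to a constant factor. For every frequency vector $f$ of volume $N$ and every integer $\Delta\ge1$, a sketch that never underestimates, and errs by less than $\Delta$ with probability $2/3$, takes
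\[
\Theta\Big(\log(N+1)+\sum_x\min\{1,f_x/\Delta\}\log(1+f_x)\Big)
\]
bits. The lower bound holds for randomized algorithms that know $f$ in advance, but not the arrival order. It is attained for all $f$ and $\Delta$ at once by a simple sketch, DRAIN, whose only parameter is its memory size. If the state may not depend on the arrival order, then $\log(1+f_x)$ becomes $\log(\Delta+f_x)$, and SALSA attains this bound whenever the frequencies are polynomial in $\Delta$. In the worst case, the $(\epsilon,\delta)$ guarantee of Count-Min costs $\Theta(\epsilon^{-1}\log(\epsilon N/\delta))$ bits.
\end{abstract}

\section{Introduction}
Monitoring systems summarize long streams in a small memory and later ask how often an item occurred. In tasks such as attack detection, a false alarm can be checked, while a missed heavy item is lost. These tasks use \emph{one-sided} sketches, whose estimate is never below the true frequency. The standard examples are the Count-Min Sketch~\cite{CMS} and its conservative-update variant~\cite{EV}.

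Sketches are usually analyzed by their number of counters, but memory is paid for in bits. Ben Basat, Einziger, Mitzenmacher and Vargaftik~\cite{SALSA} pointed out that the best counter width depends on the workload. Their SALSA framework adapts to it by merging short counters when they overflow.

Such designs have been compared with each other and with fixed-width baselines, but not with the best possible sketch for the workload. There was a gap even in the worst case. For error $\epsilon N$ on a stream of length $N$, Count-Min uses $O(1/\epsilon)$ counters of about $\log(\epsilon N)$ bits, while the known lower bound for one-sided sketches is $\Omega(1/\epsilon)$ bits~\cite{INW}.

\textbf{Our Contributions:} We show that, up to a constant factor and an additive $\log(N+1)$, the one-sided space complexity of a frequency vector $f$ at error $\Delta$ is
\[
S_\Delta(f)\triangleq\sum_x\min\{1,f_x/\Delta\}\log(1+f_x).
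\]
Thus an item needs a $\min\{1,f_x/\Delta\}$ share of a counter, and that counter must be wide enough to count this item alone \emph{exactly}. When no frequency exceeds $\Delta$, this amounts to $N/\Delta$ counters of $\Theta(1+\log N-H)$ bits, where $H$ is the empirical entropy of the stream.

The lower bound applies to every one-pass one-sided algorithm, even one designed for a single vector $f$. The upper bound is achieved by DRAIN, which knows neither $f$ nor $\Delta$. With a constant factor more memory, DRAIN therefore matches every one-sided sketch on every workload (Theorem~\ref{thm:main}).

We also locate SALSA in this picture. Its sum-merge variant is \emph{order-independent}: its contents depend only on $f$. For such sketches the complexity is
\[
S^+_\Delta(f)\triangleq\sum_x\min\{1,f_x/\Delta\}\log(\Delta+f_x),
\]
and SALSA attains it whenever the frequencies are polynomial in $\Delta$. On Zipfian workloads, $S^+_\Delta$ and $S_\Delta$ agree up to a constant for skew at least $1$, and differ by a factor of $\log\Delta$ for smaller skew.

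Finally, we obtain the worst-case cost of the Count-Min guarantee in all parameters. We also answer a question of Wang~\cite{Wang} on listing $k$ heavy hitters, for every $k$ above an absolute constant.

\section{Related Work}
Counters of varying width appear in Spectral Bloom Filters~\cite{SBF}, Pyramid Sketch~\cite{Pyramid}, ABC~\cite{ABC} and SALSA~\cite{SALSA}. The guarantee in~\cite{SALSA} compares SALSA with a sketch in which every counter is as wide as SALSA's widest one. The recent Sublime~\cite{Sublime} gives an efficient variable-length encoding and applies it to Count-Min, Count Sketch and Misra--Gries. It also observes that merging costs a factor logarithmic in the counter load, and gives a space lower bound in its setting of growing streams. Our question is different: which information must be kept at all on a given workload?

DRAIN combines known ingredients. Decrementing all counters together is due to Misra and Gries~\cite{MG}. Lossy Counting~\cite{MM} decrements on a fixed schedule, and Goyal and Daum\'e~\cite{GD} apply such decrements to hashed counters. We trigger the decrements by the total number of \emph{bits} in use, and prove that this rule is optimal on every workload.

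Closest to our lower bound are two works. Indyk, Narayanan and Woodruff~\cite{INW} study one-sided frequency estimation with $L_p$ error. Their streaming bounds leave a logarithmic gap, and give $\Omega(1/\epsilon)$ bits for $p=1$. Wang~\cite{Wang} proves that \emph{deterministic} approximate counting of $k$ items takes $\Omega(k\log(N/k))$ bits in the worst case. Following Ajtai et al.~\cite{Ajtai}, he labels each state with the extreme counts that can reach it, and our certified counts are a two-state version of these labels. His potential function maximizes over all states, and he notes that the argument does not extend to randomized or average-case settings. We need a hard distribution, and we need one for every $f$.

Our accounting of the information that one state holds about different time scales is inspired by Braverman, Garg and Woodruff~\cite{BGW}. Related arguments appear in~\cite{AHNY,BZ}. The notion of optimality is the order-oblivious instance optimality of Afshani, Barbay and Chan~\cite{ABChan}.

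If underestimation is allowed, sampling makes the counter width independent of $N$~\cite{BDW,AEE}. Our results show that one-sided sketches cannot match this in the worst case.

\section{Preliminaries}
A stream is a sequence of items from $U=\{1,\dots,u\}$, and a weighted insertion counts as repeated unit insertions. We write $f_x$ for the frequency of $x$, and $N=\sum_xf_x\ge1$ for the volume. An \emph{ordering} of $f$ is a stream with frequency vector $f$.

Logarithms are in base $2$. The bit length $\len(c)=\lceil\log(1+c)\rceil$ is monotone and subadditive. It equals the number of values $q\in\{1,2,4,\dots\}$ with $q\le c$.

Given an integer $\Delta\ge1$, an item is \emph{heavy} if $f_x\ge\Delta$ and \emph{light} otherwise. We denote the total frequency of the light items by $\Nl$. There are at most $S_\Delta(f)$ heavy items, and $\Nl\le\Delta S_\Delta(f)$.

\textbf{The Model:} A \emph{$B$-bit sketch} draws a random seed, which is not charged to its space. The seed selects a deterministic automaton with at most $2^B$ states. Each state gives an estimate $\est x\in[0,\infty]$ for every item. The value $\infty$ lets a finite sketch give up on streams that are too long.

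The sketch is \emph{one-sided} if $\est x\ge f_x$ for every seed, stream and item. It \emph{fails on $x$} if $\est x\ge f_x+\Delta$. It is \emph{$\Delta$-accurate on $f$} if, for every ordering of $f$ and every $x$, it fails on $x$ with probability at most $1/3$. Accuracy on other vectors is not required.

Algorithms that toss fresh coins, use a clock, or are only specified for length $N$ fit this model once we add an $O(\log(N+1))$-bit position counter.

\textbf{Count-Min and SALSA:} A Count-Min row hashes the items to $w$ counters with a uniform, pairwise independent function $h$. It estimates $f_x$ by the \emph{load} of counter $h(x)$, the total frequency hashed there.

A sum-merge SALSA row has $w$ cells of $s=O(1)$ bits, where $w$ is a power of two, and one merge bit per cell. A counter occupies an aligned block of $n$ cells, with $n$ a power of two, and stores the load of the block. When its value reaches $2^{sn}$, the enclosing block of $2n$ cells becomes one counter.

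\textbf{Standard Tools:} Suppose each item is selected with probability at most $\rho$. By Markov's inequality, the total selected frequency $L$ satisfies
\begin{equation}\label{eq:markov}
\Pr[L\ge\theta]\le\rho\sum_y\min\{1,f_y/\theta\}.
\end{equation}
We write $H$ for entropy and $I$ for mutual information. If $X_1,\dots,X_n$ are independent, then
\begin{equation}\label{eq:super}
\sum_iI(X_i;Y)\le I(X_1,\dots,X_n;Y).
\end{equation}
We can now state our main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that:
\begin{enumerate}
\item[(a)] Every one-sided $B$-bit sketch that is $\Delta$-accurate on $f$ has $B\ge c\,(S_\Delta(f)+\log(N+1))$.
\item[(b)] For every $B$, there is a single one-sided $B$-bit sketch, with an $O(\log(uB))$-bit seed, that is $\Delta$-accurate on $f$ whenever $B\ge C\,(S_\Delta(f)+\log(N+1))$.
\end{enumerate}
\end{theorem}

\section{Techniques}
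\textbf{The DRAIN Sketch:} Let $w\ge8$ be a power of two, and let $h:U\to[w]$ be uniform and pairwise independent. DRAIN keeps counters $c_1,\dots,c_w$ and a shared \emph{offset} $D$, all initially zero. A \emph{drain} subtracts one from every nonzero counter and adds one to $D$.
\begin{itemize}
\item \emph{Update $x$:} increment $c_{h(x)}$. If now $\sum_i\len(c_i)>w$, perform a drain.
\item \emph{Query $x$:} return $\est x=c_{h(x)}+D$.
\end{itemize}
After an increment followed by a drain, no counter is larger than it was before the update. Hence $\sum_i\len(c_i)\le w$ between updates. We store each counter as its length in unary, a separator, and its bits, which takes at most $3w$ bits in total.

The offset takes another $w$ bits. If it reaches $2^w-1$, the sketch gives up permanently. Since $D\le N$, this does not happen when $w\ge\log(N+2)$.

The quantity $c_i+D$ grows by one with each update hashed to $i$, and a drain never decreases it. Therefore, DRAIN is one-sided. Also, $c_i$ never exceeds the load $F_i$ of counter $i$, so
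\begin{equation}\label{eq:err}
\est x-f_x\le D+(F_{h(x)}-f_x).
\end{equation}

For intuition, consider $N$ distinct items. Every Count-Min counter then holds about $N/w$, and the sketch spends its bits storing nearly the same number $w$ times. DRAIN stores an upper bound on this number once, in $D$, and keeps only the excess in the counters.

\textbf{Certified Counts:} Our lower bound starts from the fact that a one-sided sketch must account for every stream that could have led to its state. Fix the seed. For states $M$ and $M'$, let $V_x(M,M')\in[0,\infty]$ be the supremum of the number of occurrences of $x$ over all streams that take $M$ to $M'$.

\begin{lemma}\label{lem:V}
Let a one-sided sketch pass through the states $M,M',M''$, in this order, on an ordering of $f$. Suppose it reads $n$ copies of $x$ between $M$ and $M'$. Then:
\begin{enumerate}
\item[(i)] $V_x(M,M')\ge n$.
\item[(ii)] $V_x(M,M'')\ge V_x(M,M')+V_x(M',M'')$.
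\item[(iii)] If the run does not fail on $x$, then $V_x(M,M')<n+\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is immediate, and (ii) follows by concatenating streams. For (iii), replace the segment by any stream that takes $M$ to $M'$ and has $n'$ copies of $x$. The final state is unchanged, so $f_x-n+n'\le\est x<f_x+\Delta$.
\end{proof}

\textbf{Why Low-Order Bits Are Needed:} Follow one occurrence of $x$ through time windows that halve in length, and track the certified count per unit of time. By (iii), this rate is low in the largest window. We make the ordering bursty, so by (i) the rate is high in the smallest window.

By (ii), the rate in a window is at least the average of the rates in its halves. It can therefore grow in expectation only if the states reveal which half contains the occurrence. We show that the information revealed at the different scales adds up within a single state. We use overlapping windows and random shifts to ensure that this state is taken at a typical time, and not at a boundary for which the sketch could prepare.

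\section{Analyzing DRAIN}
Throughout this section, we fix an ordering of $f$ and write $S=S_\Delta(f)$. Our goal is to bound the number of drains. We first show that we may replace DRAIN's rule by one that is easier to analyze.

A \emph{schedule} performs any number of drains after each update. It is \emph{feasible} if $\sum_i\len(c_i)\le w$ once these drains are done.

\begin{lemma}\label{lem:lazy}
For every $h$, the offset of DRAIN is at most that of any feasible schedule.
\end{lemma}
\begin{proof}
Let $z_i=c_i+D$, and use primes for the other schedule. We show by induction that $D\le D'$ and $z_i\le z_i'$ for all $i$. An increment adds one to both $z_{h(x)}$ and $z'_{h(x)}$. A drain replaces $D$ by $D+1$ and $z_i$ by $\max\{z_i,D+1\}$.

Let the other schedule drain first, which preserves the inequalities. If now $D=D'$, then $c_i\le c_i'$ for all $i$, so by feasibility DRAIN does not drain. Otherwise $D+1\le D'\le z_i'$, and a drain by DRAIN preserves the inequalities.
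\end{proof}

Split the light updates into \emph{rounds} of $w/8$ consecutive light updates. The \emph{reference process} has $w$ counters, receives only the light updates, and drains once at the end of each round. The last round may be incomplete, and it is followed by empty rounds forever. Let $Q_i(j)$ be the value of counter $i$ just before the $j$th drain, and let
\[
\Gamma\triangleq\sum_{i,j}\len(Q_i(j)).
\]

\begin{lemma}\label{lem:ref}
$\E[\Gamma]\le260\,\Delta S$.
\end{lemma}
\begin{proof}
All items in this proof are light. Observe that $\Gamma$ counts the triples $(q,i,j)$ with $q\in\{1,2,4,\dots\}$ and $Q_i(j)\ge q$. For a given $q$, call an item $y$ \emph{big} if $f_y\ge q$ and \emph{small} otherwise.

Suppose $Q_i(j)\ge q$. Let $j-n+1$ be the last round up to $j$ at whose start counter $i$ was zero. The next $n-1$ drains each removed a unit, so at least $q+n-1$ updates were hashed to $i$ in these $n$ rounds. There are two cases.

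Case 1: at least $n/2$ of these updates are big. Fix $q$ and $i$. Take the largest $j$ in this case, remove its $n$ rounds, and repeat. This covers all such $j$ by disjoint intervals, each at most twice as long as the number of big updates to $i$ that it contains. Summing over $i$ and $q$, this case accounts for at most $2\sum_yf_y\len(f_y)$ triples.

Case 2: more than $n/2+q-1$ of the updates are small. Let $m$ be the smallest power of two with $m\ge\max\{n,q\}$. Either $m=q$ or $n>m/2$. In both cases, the last $m$ rounds up to $j$ contain at least $m/4$ small updates to $i$.

Fix $q,i,j,m$, and let $n_y$ be the number of occurrences of $y$ in those $m$ rounds. The number of small updates to $i$ has mean at most $m/8$. By pairwise independence, its variance is at most $w^{-1}\sum_{f_y<q}n_yf_y$. By Chebyshev's inequality, it reaches $m/4$ with probability at most
\[
\frac{64}{wm^2}\sum_{f_y<q}n_yf_y .
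\]
Each occurrence lies in $m$ such windows, so the sum over $i$ and $j$ is $(64/m)\sum_{f_y<q}f_y^2$. Summing over the powers of two $m\ge q$, and then $q>f_y$, gives at most $256\sum_yf_y$.

Together, $\E[\Gamma]\le\sum_yf_y(2\len(f_y)+256)$. This is at most $260\sum_yf_y\log(1+f_y)\le260\Delta S$.
\end{proof}

\begin{theorem}\label{thm:drain}
Let $w\ge\log(N+2)$. For every stream, every item $x$ and every $\Delta\ge1$, DRAIN satisfies
\[
\Pr\big[\est x\ge f_x+\Delta\big]\le536\,S_\Delta(f)/w .
\]
\end{theorem}
\begin{proof}
We may assume that $w\ge S$. Call a counter \emph{hot} if a heavy item hashes to it, and \emph{cold} otherwise. Let $A=\sum_{i\text{ hot}}\len(F_i)$, and let $L_i$ be the light load of counter $i$.

By subadditivity, $A\le\sum_{y\text{ heavy}}\len(f_y+L_{h(y)})$. For a heavy $y$ we have $\E[L_{h(y)}]=\Nl/w\le\Delta\le f_y$. By Jensen's inequality, its term has expectation at most $1+\log(1+2f_y)\le3\log(1+f_y)$. Hence $\Pr[A>w/2]\le6S/w$.

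Assume that $A\le w/2$, and consider the following feasible schedule. It performs a \emph{regular} drain at the end of each complete round. After every update, it then performs \emph{emergency} drains while $\sum_i\len(c_i)>w$. There are at most $8\Nl/w$ regular drains.

To count the emergency drains, assign the cost $\len(v)$ to each step of a counter between $v-1$ and $v$, in either direction. In the reference process, the up-steps and the down-steps both have total cost $\Gamma$. A cold counter of our schedule never exceeds the corresponding reference counter. So the up-steps of the cold counters cost at most $\Gamma$, and so do their down-steps.

In each emergency drain, the down-steps of the cold counters cost more than $w-A\ge w/2$. By Lemma~\ref{lem:lazy}, DRAIN's offset therefore satisfies
\[
D\le8\Nl/w+2\Gamma/w .
\]

Another heavy item collides with $x$ with probability at most $S/w$. Otherwise, \eqref{eq:err} bounds the error by $8\Nl/w+2\Gamma/w$ plus the light load that collides with $x$. By Lemma~\ref{lem:ref}, this sum has expectation at most $(8+520+1)\Delta S/w$. Markov's inequality and a union bound conclude the proof.
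\end{proof}

Part (b) of Theorem~\ref{thm:main} follows by taking the largest power of two $w\le B/4$. Since $S_\Delta$ is monotone in $f$, the same bound holds for a query at any fixed point of the stream. The minimum of $d$ independent copies raises the failure probability to the power $d$.

\textbf{Keeping Operations Local:} A drain touches the whole array, but this can be avoided given an upper bound on $N$. Use a second pairwise independent hash function to split the items among $b$ copies of DRAIN, each of width $w$. The substream in the copy of $x$ has expected $S_\Delta$ at most $\log(1+N)+S/b$. By Theorem~\ref{thm:drain}, it suffices to take $w=\Theta(\log(N+1))$ and $b=\lceil S/\log(N+1)\rceil$. The space bound is unchanged, and each operation accesses only $O(\log(N+1))$ consecutive bits.

\section{The Lower Bound}
We now prove part (a) of Theorem~\ref{thm:main}. The main step is to show that the low-order bits of the counts are needed.

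\textbf{The Hard Ordering:} Fix a nonempty set $X$ of items, and an integer $1\le m_x\le\min\{f_x,\Delta\}$ for each $x\in X$. Define
\[
\ell_x=\lfloor\log m_x\rfloor,\quad d_x=\lfloor\ell_x/2\rfloor,\quad a_x=\lceil\log(2d_x+2)\rceil .
\]
Let $K=\lceil\log(128\Delta)\rceil$ and $T=2^{K+1}<512\Delta$. Note that $2^{a_x+d_x}<4\cdot4^{d_x}\le4\Delta$, so $a_x+d_x<K$.

Item $x$ owns $2^{\ell_x-d_x}$ trees. Each has its root at height $K$ and is a path down to height $a_x+d_x$. From there it is a complete binary tree, with $2^{d_x}$ leaves at height $a_x$.

A leaf has weight $\omega=2^{a_x}$, and the weight of an internal node is the sum of its children's weights. Thus a node at height $j$ has weight at most $2^j$. The leaves of $x$ have total weight $W_x=2^{\ell_x+a_x}$. Since $2^{a_x}\ge\ell_x+1\ge\log(1+m_x)$, we have
\begin{equation}\label{eq:W}
W\triangleq\sum_{x\in X}W_x\ge\frac12\sum_{x\in X}m_x\log(1+m_x).
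\end{equation}

Every node $v$ gets a \emph{position} $p(v)$, which is $0$ for the roots. An internal node $v$ at height $j$ draws an independent \emph{step} $\xi_v\in\{0,1,2\}$ with law $\pi=(\frac14,\frac12,\frac14)$. All its children get the position $p(v)+\xi_v2^{j-1}$. By induction, a position at height $j$ is a multiple of $2^j$ in $[0,T-2^{j+1}]$.

A leaf $v$ of $x$ emits one occurrence of $x$ with the \emph{stamp} $p(v)+2^{a_x}$. The stream lists these occurrences by stamp, breaking ties by item. It then lists the remaining occurrences of $f$ in a fixed order. The result is a random ordering of $f$.

\textbf{The Potential:} Fix the seed of a one-sided $B$-bit sketch. Let $M_t$ be its state after the occurrences with stamps at most $t$. For a node $v$ of item $x$ at height $j$, define
\[
\Psi(v)\triangleq\E\exp\!\big(-2^{-j}\,V_x(M_{p(v)+r},M_{p(v)+r+2^j})\big).
\]
The expectation is over the steps and an independent uniform shift $r\in\{0,\dots,2^j-1\}$, and $e^{-\infty}=0$. We first show that the potential is bounded away from $1$ at the leaves.

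\begin{lemma}\label{lem:leaf}
Every leaf $o$ has $\Psi(o)\le15/16$.
\end{lemma}
\begin{proof}
Write $a=a_x$ and $d=d_x$. Let $Z$ be the number of leaves in the tree of $o$ with position $p(o)$. For every shift, their stamp lies in the window of $o$. By Lemma~\ref{lem:V}(i), $\Psi(o)\le\E\, e^{-Z/2^a}$.

Write $Z=1+\sum_{i=1}^dZ_i$, where $Z_i$ is the contribution of the $2^{i-1}$ leaves whose lowest common ancestor with $o$ is at height $a+i$. Such a leaf and $o$ start from a common position, and each makes $i-1$ further steps independently of the other.

A step is a sum of two fair bits. In units of $2^a$, the displacement over these steps is therefore a sum of two independent uniform elements of $\{0,\dots,2^{i-1}-1\}$. It takes fewer than $2^i$ values, each with probability at most $2^{1-i}$. The first fact gives $\E Z_i\ge2^{i-1}2^{-i}$, so $\E Z\ge(d+1)/2$.

Now condition on the steps of the ancestors of $o$. The $Z_i$ become independent, and by the second fact each has mean at most $1$. Condition further on the steps of the ancestors of one leaf $v$ in class $i$. The other leaves of this class form $i-1$ groups, according to their lowest common ancestor with $v$. Each group again contributes at most $1$ in expectation. So, given the steps above $o$, the second moment of $Z_i$ is at most $i$. Therefore
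\[
\E Z^2\le(d+1)^2+\sum_{i=1}^di\le\tfrac32(d+1)^2 .
\]
Let $\theta=(d+1)/2^a\in(\frac14,\frac12]$. Using $e^{-z}\le1-z+z^2/2$, we get $\Psi(o)\le1-\theta/2+3\theta^2/4\le15/16$.
\end{proof}

The next inequality charges a drop in the potential to information. The divergence $\mathrm{KL}$ is measured in bits.

\begin{lemma}\label{lem:step}
For all $y_0,y_1,y_2\in[0,1]$ and every distribution $q$ on $\{0,1,2\}$,
\[
\frac{\sqrt{y_0y_1}+\sqrt{y_1y_2}}2-\sum_iq_iy_i\le3\,\mathrm{KL}(q\|\pi).
\]
\end{lemma}
\begin{proof}
The left side equals
\[
\sum_{i\in\{0,2\}}\Big[(\pi_i-q_i)(y_i-y_1)-\tfrac14(\sqrt{y_i}-\sqrt{y_1})^2\Big].
\]
We have $(\sqrt{y_i}-\sqrt{y_1})^2\ge(y_i-y_1)^2/4$, and $\alpha z-z^2/16\le4\alpha^2$ for all real $\alpha$ and $z$. So each bracket is at most $4(\pi_i-q_i)^2$. By Pinsker's inequality, $(\pi_i-q_i)^2\le\frac{\ln2}2\mathrm{KL}(q\|\pi)$. Finally, $4\ln2<3$.
\end{proof}

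We continue by showing that all the scales draw on the same $B$ bits.

\begin{lemma}\label{lem:budget}
For every seed,
\[
\sum_{v\text{ root}}\omega(v)\Psi(v)-\sum_{v\text{ leaf}}\omega(v)\Psi(v)\le24BT .
\]
\end{lemma}
\begin{proof}
Let $\Xi_j$ consist of all steps drawn at heights greater than $j$. It determines the positions at height $j$. Let $P_t$ be the list of occurrences with stamps at most $t$, together with these stamps. It is empty for $t\le0$, and it determines $M_0,\dots,M_t$. For $0\le j\le K+1$, define
\[
e_j(t)\triangleq H(M_t\mid\Xi_j,P_{t-2^j}).
\]
This quantity lies in $[0,B]$ and is nondecreasing in $j$.

Fix a height $1\le j\le K$, and let $\tau=2^{j-1}$. Fix also a possible position $p$ at this height and a shift $0\le r<\tau$. Set $t_i=p+r+i\tau$ for $i=0,1,2,3$, and
\[
Y=(M_{t_0},M_{t_1},M_{t_2},M_{t_3}),\qquad G=(\Xi_j,P_{t_0-\tau}).
\]
Let $\mathcal N$ be the set of internal nodes with height $j$ and position $p$, which is determined by $\Xi_j$. Let $\boldsymbol\xi$ be the vector of their steps.

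All occurrences below these nodes have stamps greater than $p>t_0-\tau$, and the other stamps do not depend on $\boldsymbol\xi$. Hence, given $G$, the entries of $\boldsymbol\xi$ are independent with law $\pi$.

By the chain rule, $I(\boldsymbol\xi;Y\mid G)$ is the sum over $i$ of
\[
H(M_{t_i}\mid G,M_{t_{<i}})-H(M_{t_i}\mid G,\boldsymbol\xi,M_{t_{<i}}).
\]
The first entropy is at most $e_{j+1}(t_i)$, because $G$ determines $\Xi_{j+1}$ and $P_{t_i-4\tau}$. The second is at least $e_{j-1}(t_i)$, because $\Xi_{j-1}$ and $P_{t_i-\tau}$ determine $G$, $\boldsymbol\xi$ and $M_{t_{<i}}$. Therefore
\begin{equation}\label{eq:info}
I(\boldsymbol\xi;Y\mid G)\le\sum_{i=0}^3\big(e_{j+1}(t_i)-e_{j-1}(t_i)\big).
\end{equation}

For a node $v\in\mathcal N$ of item $x$, define
\begin{align*}
y_i&=\exp\big(-V_x(M_{t_i},M_{t_{i+1}})/\tau\big),\quad i=0,1,2,\\
\phi_v&=\tfrac12\big(\sqrt{y_0y_1}+\sqrt{y_1y_2}\big)-y_{\xi_v}.
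\end{align*}
The $y_i$ are functions of $Y$. Apply Lemma~\ref{lem:step} with $q$ the law of $\xi_v$ given $G$ and $Y$. Averaging over $Y$ gives $\E[\phi_v\mid G=g]\le3I(\xi_v;Y\mid G=g)$. Using $\omega(v)\le2\tau$ and~\eqref{eq:super}, and averaging over $g$, we get
\begin{equation}\label{eq:cell}
\E\sum_{v\in\mathcal N}\omega(v)\phi_v\le6\tau\,I(\boldsymbol\xi;Y\mid G).
\end{equation}

We now relate $\phi_v$ to the potential. All children of $v$ have the same potential; let $v'$ be one of them. With shift $r$, the window of $v'$ contributes exactly $y_{\xi_v}$ to $\Psi(v')$. With the shifts $r$ and $r+\tau$, the windows of $v$ contribute at most $\sqrt{y_0y_1}$ and $\sqrt{y_1y_2}$ to $\Psi(v)$, by Lemma~\ref{lem:V}(ii). Thus
\[
\Psi(v)-\Psi(v')\le\frac1\tau\sum_{r=0}^{\tau-1}\sum_p\E\big[\mathbf 1\{p(v)=p\}\,\phi_v\big].
\]

For a fixed $p$, the times $t_i$ enumerate $[p,p+4\tau)$ as $r$ and $i$ vary. These ranges lie in $[0,T)$ and cover each time at most twice. By~\eqref{eq:info} and~\eqref{eq:cell}, summing over the internal nodes $v$ at height $j$ gives
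\[
\sum_v\omega(v)\big(\Psi(v)-\Psi(v')\big)\le12\sum_{t=0}^{T-1}\big(e_{j+1}(t)-e_{j-1}(t)\big).
\]
Finally, sum over $1\le j\le K$. The left side telescopes to the expression in the lemma. On the right, the sum over $j$ is at most $2B$ for each $t$.
\end{proof}

\begin{theorem}\label{thm:core}
Suppose a one-sided $B$-bit sketch satisfies $\sum_{x\in X}W_x\Pr[\text{it fails on }x]\le W/64$ on the hard ordering. Then
\[
\frac1\Delta\sum_{x\in X}m_x\log(1+m_x)\le2^{20}B .
\]
\end{theorem}
\begin{proof}
If a run does not fail on $x$, then by Lemma~\ref{lem:V}(iii) every window has $V_x<2^{\ell_x}+\Delta\le2^K/64$. In such a run, the exponential in the potential of a root of $x$ is at least $63/64$. Averaging over the seed, the roots contribute at least $(63/64)^2W\ge31W/32$.

By Lemma~\ref{lem:leaf}, the leaves contribute at most $15W/16$. Lemma~\ref{lem:budget} now gives $W/32\le24BT$. The claim follows from~\eqref{eq:W} and $T<512\Delta$.
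\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We bound three quantities by $O(B)$.

\emph{Low-order bits.} The minimum of four independent copies is a one-sided $4B$-bit sketch, and it fails on each item with probability at most $3^{-4}<1/64$. Apply Theorem~\ref{thm:core} to the support of $f$, with $m_x=\min\{f_x,\Delta\}$. This gives
\begin{equation}\label{eq:low}
\sum_{x\text{ light}}\frac{f_x}\Delta\log(1+f_x)+\sum_{x\text{ heavy}}\log(1+\Delta)=O(B).
\end{equation}

\emph{High-order bits.} For each heavy $x$, draw an independent uniform $A_x\in\{0,\dots,f_x\}$. Start an ordering of $f$ with $A_x$ copies of each heavy $x$. Let $M_0$ be the initial state and $M$ the state after this prefix.

By Lemma~\ref{lem:V}, with probability at least $2/3$ we have $V_x(M_0,M)-\Delta<A_x\le V_x(M_0,M)$. This confines $A_x$ to $\Delta$ values. Hence, given $M$ and the seed, the entropy of $A_x$ is at most $1+\frac23\log\Delta+\frac13\log(1+f_x)$. By~\eqref{eq:super},
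\[
\sum_{x\text{ heavy}}\Big(\frac23\log\frac{1+f_x}\Delta-1\Big)\le B .
\]
Together with~\eqref{eq:low}, this yields $S_\Delta(f)=O(B)$.

\emph{The volume.} Fix an ordering. For some seed, the items with a finite final estimate have total frequency at least $2N/3$. Consider the initial state and the states right after the updates of these items. If two of them were equal, repeating the segment between them would make one of these items arbitrarily frequent without changing its estimate. So $2^B\ge1+2N/3$, and $B\ge\frac23\log(N+1)$.
\end{proof}

\section{Where SALSA Stands}
A sketch is \emph{order-independent} if, for each seed, its state is a function of the frequency vector. Every linear sketch has this property, and so does sum-merge SALSA. Indeed, counters that tile a block of $n$ cells hold less than $2^{sn}$ in total. So SALSA's counters are the maximal blocks that are either single cells or have a half, of $n$ cells, with load at least $2^{sn}$. This layout depends only on $f$.

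DRAIN is not order-independent. The next theorem shows that its advantage requires this.

\begin{theorem}\label{thm:oi}
The least space of a one-sided, order-independent sketch that is $\Delta$-accurate on $f$ is $\Theta(S_\Delta^+(f)+\log(N+1))$.
\end{theorem}
\begin{proof}
For the lower bound, choose a seed for which the set $X$ of light items that do not fail has total frequency at least $2\Nl/3$. Consider the frequency vectors that agree with $f$ outside $X$, have volume $N$, and lead to the same state as $f$. Let $g$ be the lexicographically largest one. One-sidedness gives $g_x\le\est x<2\Delta$ for $x\in X$.

Let $a$ and $a'$ be distinct integer vectors supported on $X$, with $0\le a,a'\le g$, where $a'$ is lexicographically larger. They cannot have both the same volume and the same state. Otherwise, appending $g-a$ to both would show that $g-a+a'$ is a larger candidate than $g$. Therefore $\prod_{x\in X}(1+g_x)\le(N+1)2^B$.

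By concavity, $\log(1+g_x)\ge\frac{g_x}{2\Delta}\log(1+2\Delta)$. Summing over $X$, we obtain
\[
\frac{\Nl}{3\Delta}\log(2\Delta)\le B+\log(N+1).
\]
The light items contribute at most three times the left side to $S^+_\Delta(f)$. The heavy items contribute at most $2S_\Delta(f)$. Theorem~\ref{thm:main}(a) completes the lower bound.

For the upper bound, let $\kappa=\sum_y\min\{1,f_y/\Delta\}$. Take a Count-Min row of $w=\lceil3\kappa\rceil$ variable-length counters. It is $\Delta$-accurate by~\eqref{eq:markov}. By subadditivity and concavity, the counter lengths on $f$ sum to at most
\[
\sum_{y\text{ heavy}}\len(f_y)+w\big(1+\log(1+\Nl/w)\big).
\]
This is $O(S^+_\Delta(f))$ if $\kappa\ge1$, as $\Nl/w\le\Delta$, and $O(\log(N+1))$ otherwise. The sketch gives up if the lengths exceed this budget. They are monotone in the frequencies, so it remains order-independent.
\end{proof}

The Count-Min row above was tuned to $f$ and $\Delta$. SALSA needs no such tuning.

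\begin{theorem}\label{thm:salsa}
A sum-merge SALSA row with $w>\log N$ cells fails on $x$ with probability
\[
O\!\left(\frac{S_\Delta^+(f)}{w}\cdot\frac{\log(1+\Delta+f_x)}{\log(1+\Delta)}\right).
\]
In particular, if $\max_xf_x\le(1+\Delta)^{O(1)}$, then SALSA attains the bound of Theorem~\ref{thm:oi}.
\end{theorem}
\begin{proof}
Let $L_n$ be the load of the items other than $x$ in the aligned block of $n$ cells around $h(x)$, or in the whole row if $n>w$. Let $n_0$ be the smallest power of two with $2^{n_0}\ge2(\Delta+f_x)$.

If the counter of $x$ has at most $n_0$ cells, then the error is at most $L_{n_0}$. If it has $2n>n_0$ cells, then one of its halves overflowed, so $L_{2n}\ge2^n-f_x\ge2^{n-1}$. By~\eqref{eq:markov}, the failure probability is at most
\[
\frac{n_0\kappa}w+\sum_y\sum_{n\ge n_0}\frac{2n}w\min\{1,2^{1-n}f_y\},
\]
where $n$ ranges over powers of two and $\kappa$ is as above. The inner sum is $O(n_0f_y/(\Delta w))$ for a light $y$, and $O(\log(1+f_y)/w)$ for a heavy $y$. The claim follows from $n_0=O(\log(1+\Delta+f_x))$ and $\kappa\log(1+\Delta)\le S^+_\Delta(f)$.
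\end{proof}

\section{Evaluating the Bounds}
We now evaluate the bounds in several standard settings. The evaluation is analytical, and we report no experiments.

\textbf{Workloads Without Large Items:} Suppose $\max_xf_x\le\Delta$, and let $H$ be the entropy of $f/N$. Since $\sum_xf_x\log f_x=N(\log N-H)$, we have
\[
S_\Delta=\Theta\Big(\frac N\Delta(1+\log N-H)\Big),\quad
S^+_\Delta=\Theta\Big(\frac N\Delta\log(2\Delta)\Big).
\]

\textbf{Zipfian Workloads:} Let $f_i=\lceil(n/i)^\alpha\rceil$ for $i\le n$, with a fixed skew $\alpha>0$, and let $2\le\Delta\le n^\alpha$. Direct summation gives the following, up to factors that depend on $\alpha$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
Skew & $S_\Delta$ & $S^+_\Delta$\\\hline
$\alpha<1$ & $n/\Delta$ & $(n/\Delta)\log\Delta$\\
$\alpha=1$ & $(n/\Delta)\log^2\Delta$ & $(n/\Delta)\log^2\Delta$\\
$\alpha>1$ & $n\Delta^{-1/\alpha}\log\Delta$ & $n\Delta^{-1/\alpha}\log\Delta$
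\end{tabular}
\end{center}
For $\alpha\ge1$ and $\Delta\ge n^{\Omega(1)}$, SALSA is thus optimal among \emph{all} one-sided sketches. For $\alpha<1$, DRAIN saves a factor of $\log\Delta$ over every order-independent one-sided sketch.

\textbf{The Worst Case:} Count-Min pays the product of $\log(\epsilon N)$ and $\log(1/\delta)$ for each $1/\epsilon$. The optimal cost is their sum.

\begin{corollary}
Let $\epsilon\le1/4$, $\delta\le1/3$, $N\ge1/\epsilon$ and $u\ge1/(\epsilon\delta)$. The least space of a one-sided sketch with $\Pr[\est x>f_x+\epsilon N]\le\delta$, for all items and all streams of length $N$, is $\Theta(\epsilon^{-1}\log(\epsilon N/\delta))$.
\end{corollary}
\begin{proof}
Let $k=\lfloor1/(4\epsilon)\rfloor$ and $\Delta=\lfloor\epsilon N\rfloor+1$. Split the volume as evenly as possible among $k$ items. All of them are heavy, so Theorem~\ref{thm:main}(a) gives $B=\Omega(k\log(1+\epsilon N))$.

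The dependence on $\delta$ follows from the usual argument for filters~\cite{Carter}. Choose the $k$ items at random, one from each of $k$ disjoint groups of size $\lceil1/\delta\rceil$. In each group, the items with estimate above $\epsilon N$ include the chosen one, and their expected number is at most $2$. By~\eqref{eq:super}, $B\ge k(\log(1/\delta)-1)$.

The upper bound is the known combination of Misra--Gries with short fingerprints~\cite{BDW,AEE}. Hash the items to $\lceil2/(\epsilon\delta)\rceil$ fingerprints, and run Misra--Gries~\cite{MG} on them with $\lceil2/\epsilon\rceil$ counters. Add the number of decrement rounds, which is at most $\epsilon N/2$, to every answer. This never underestimates, and collisions add more than $\epsilon N/2$ with probability at most $\delta$. The set of stored fingerprints takes $O(\epsilon^{-1}\log(1/\delta))$ bits. The counters and the number of rounds sum to at most $N$, so they take $O(\epsilon^{-1}\log(2\epsilon N))$ bits.
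\end{proof}

\textbf{Listing Heavy Hitters:} Wang~\cite{Wang} shows that Misra--Gries is optimal among deterministic algorithms that report both the heavy hitters and their approximate counts. He leaves open the case in which only the list is required. Our bound covers this case, and it allows randomization.

\begin{corollary}
Let $k$ exceed a suitable absolute constant, and let $N,u\ge64k$. Suppose an algorithm always outputs a list of at most $k$ items that contains every item of frequency at least $N/k$. Then it uses $\Omega(k\log(N/k))$ bits.
\end{corollary}
\begin{proof}
Add a position counter, and let $\Delta=\lceil N/k\rceil$. After exactly $N$ updates, estimate the unlisted items by $\Delta-1$. In all other cases, answer $\infty$. This sketch is one-sided and fails only on listed items.

Split the volume evenly among a set $X$ of $64k$ items, and take $m_x=\lfloor N/(64k)\rfloor$. The weights $W_x$ are equal, and every run fails on at most a $1/64$ fraction of $X$. Theorem~\ref{thm:core} gives $\Omega(k\log(N/k))$ bits. For large enough $k$, this absorbs the $O(\log N)$ bits of the position counter.
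\end{proof}

\section{Conclusions}
We have determined, for every workload, how many bits a one-sided frequency sketch needs, and shown that one parameter-free rule for spending a given memory is optimal on all of them. The answer also explains what counter merging achieves. When the frequencies are polynomial in the error, SALSA is optimal among order-independent sketches, and any further saving must exploit the order of arrival.

We did not optimize the constants, so the practical value of DRAIN remains to be tested. Two theoretical questions are also left open. The first is the complexity of a workload when underestimation is allowed with a tiny positive probability. The second is whether $S^+_\Delta$ remains a lower bound for all one-sided sketches that support deletions, without assuming order independence.

\begin{thebibliography}{99}
\bibitem{CMS} G.~Cormode and S.~Muthukrishnan, ``An improved data stream summary: The count-min sketch and its applications,'' \emph{J. Algorithms}, 2005.
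\bibitem{EV} C.~Estan and G.~Varghese, ``New directions in traffic measurement and accounting,'' in \emph{ACM SIGCOMM}, 2002.
\bibitem{SALSA} R.~Ben~Basat, G.~Einziger, M.~Mitzenmacher, and S.~Vargaftik, ``SALSA: Self-adjusting lean streaming analytics,'' in \emph{IEEE ICDE}, 2021, arXiv:2102.12531.
\bibitem{INW} P.~Indyk, S.~Narayanan, and D.~P. Woodruff, ``Frequency estimation with one-sided error,'' in \emph{SODA}, 2022, arXiv:2111.03953.
\bibitem{Wang} Y.~Wang, ``Tight streaming lower bounds for deterministic approximate counting,'' in \emph{SODA}, 2025, arXiv:2406.12149.
\bibitem{SBF} S.~Cohen and Y.~Matias, ``Spectral Bloom filters,'' in \emph{ACM SIGMOD}, 2003.
\bibitem{Pyramid} T.~Yang, Y.~Zhou, H.~Jin, S.~Chen, and X.~Li, ``Pyramid sketch: A sketch framework for frequency estimation of data streams,'' \emph{PVLDB}, 2017.
\bibitem{ABC} J.~Gong, T.~Yang, Y.~Zhou, D.~Yang, S.~Chen, B.~Cui, and X.~Li, ``ABC: A practicable sketch framework for non-uniform multisets,'' in \emph{IEEE Big Data}, 2017.
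\bibitem{Sublime} N.~Eslami, I.~O. Bercea, R.~Pagh, and N.~Dayan, ``Sublime: Sublinear error \& space for unbounded skewed streams,'' in \emph{ACM SIGMOD}, 2026, arXiv:2603.14190.
\bibitem{MG} J.~Misra and D.~Gries, ``Finding repeated elements,'' \emph{Science of Computer Programming}, 1982.
\bibitem{MM} G.~S. Manku and R.~Motwani, ``Approximate frequency counts over data streams,'' in \emph{VLDB}, 2002.
\bibitem{GD} A.~Goyal and H.~Daum\'e~III, ``Lossy conservative update (LCU) sketch: Succinct approximate count storage,'' in \emph{AAAI}, 2011.
\bibitem{Ajtai} M.~Ajtai, V.~Braverman, T.~S. Jayram, S.~Silwal, A.~Sun, D.~P. Woodruff, and S.~Zhou, ``The white-box adversarial data stream model,'' in \emph{ACM PODS}, 2022.
\bibitem{BGW} M.~Braverman, S.~Garg, and D.~P. Woodruff, ``The coin problem with applications to data streams,'' in \emph{IEEE FOCS}, 2020.
\bibitem{AHNY} I.~Aden-Ali, Y.~Han, J.~Nelson, and H.~Yu, ``On the amortized complexity of approximate counting,'' arXiv:2211.03917, 2022.
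\bibitem{BZ} M.~Braverman and O.~Zamir, ``Optimality of frequency moment estimation,'' in \emph{ACM STOC}, 2025.
\bibitem{ABChan} P.~Afshani, J.~Barbay, and T.~M. Chan, ``Instance-optimal geometric algorithms,'' \emph{J. ACM}, 2017.
\bibitem{BDW} A.~Bhattacharyya, P.~Dey, and D.~P. Woodruff, ``An optimal algorithm for $\ell_1$-heavy hitters in insertion streams and related problems,'' in \emph{ACM PODS}, 2016.
\bibitem{AEE} R.~Ben~Basat, G.~Einziger, M.~Mitzenmacher, and S.~Vargaftik, ``Faster and more accurate measurement through additive-error counters,'' in \emph{IEEE INFOCOM}, 2020, arXiv:2004.10332.
\bibitem{Carter} L.~Carter, R.~Floyd, J.~Gill, G.~Markowsky, and M.~Wegman, ``Exact and approximate membership testers,'' in \emph{ACM STOC}, 1978.
\end{thebibliography}

\end{document}
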